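\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref,indentfirst}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}

\title{A simple quantum algorithm for learning a graph of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph $G$ has $n$ known vertices, $m$ hidden edges and maximum degree $d$. An OR query reveals whether a chosen set of vertices contains an edge. Ferber and Hardiman proved that $O(d\sqrt m\log(m/d)\log^{11/2}n)$ quantum OR queries suffice to learn $G$ with high probability.

We give a short proof of their theorem, with the better bound $O(d\sqrt m\log n)$. Our algorithm samples independent sets and reports the pairs of vertices that never appear together. To draw a sample, it slowly rotates some qubits from $\ket0$ to $\ket1$ and uses the oracle to keep the state supported on independent sets. The analysis needs only linear algebra and Markov's inequality. It uses no group testing subroutine, recursion, coloring or concentration inequality.
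\end{abstract}

\section{Introduction}

A quantum computer can query an oracle in superposition, and this sometimes lets it identify a hidden object with far fewer queries than a classical computer needs. Grover's algorithm \cite{Grover} finds a marked item among $N$ with $O(\sqrt N)$ queries. In combinatorial group testing, where a query asks whether a set contains any of $k$ marked items, Belovs \cite{Belovs} showed that $O(\sqrt k)$ queries find them all.

In this paper the hidden object is the edge set of a graph $G$ with $n$ vertices and $m$ edges. An \emph{OR query} takes a set $S\subseteq V(G)$ and reports whether some edge has both ends in $S$. Classically, Angluin and Chen \cite{AC} learn any graph with $O(m\log n)$ such queries. Montanaro and Shao \cite{MS} combined their strategy with Belovs' algorithm to learn $O(1)$-colorable graphs of maximum degree $d$ with $\tilde O(d^2m^{3/4})$ quantum queries, where $\tilde O$ hides powers of $\log n$. Ferber and Hardiman then proved the following.

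\begin{theorem}[\cite{FH} Theorems 1.2 and 1.3]\label{thm: FH}
Given $m$ and $d$, a quantum algorithm can learn any $n$-vertex graph with $m$ edges and maximum degree $d$, with probability $1-o(n^{-1/2})$, from
\[
O\left(d\sqrt m\log(m/d)\log^{11/2}n\right)
\]
OR queries. For matchings ($d=1$), the success probability is $1-o(n^{-3/2})$.
\end{theorem}

As usual, logarithmic factors are understood to be at least $1$. The proof in \cite{FH} splits the vertices into random parts and merges them two at a time. Each merge covers both parts with random subsets, colors those subsets, and learns the edges between two color classes by running Belovs' algorithm against a further random family of sets. The cost is controlled by tail bounds for matchings, which extend to general graphs through Vizing's theorem. We prove a stronger statement without any of these steps.

\begin{theorem}\label{thm: main}
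Given $m,d\geq1$, a quantum algorithm can learn any $n$-vertex graph with at most $m$ edges and maximum degree at most $d$, with probability at least $1-n^{-2}$, from
\[
O\left(d\sqrt m\log n\right)
\]
OR queries. In particular, $O(\sqrt m\log n)$ queries suffice for matchings and cycles.
\end{theorem}

The proof has two steps. First, in a graph with at most $k$ edges, we use $O(\sqrt k)$ queries to find an independent set that contains every isolated vertex (Section \ref{sec: independent}). Second, we do this in $O(d^2\log n)$ random induced subgraphs, most of which have at most $k=m/d^2$ edges, and the resulting sets cover every non-edge of $G$ (Section \ref{sec: learning}).

The second step is the scheme that Konrad, O'Sullivan and Traistaru \cite{KOT}, following \cite{AC}, use to learn a graph from a stronger, classical oracle that returns maximal independent sets. The first step draws on two ideas from adiabatic computation. Yu, Wilczek and Wu \cite{YWW} proposed rotating all qubits slowly to look for large independent sets in a known graph, and Boixo, Knill and Somma \cite{BKS} showed how to follow a path of states with measurements and reflections. Our contribution is to show that $O(\sqrt k)$ OR queries suffice for such a rotation, and that its output can replace the oracle of \cite{KOT}.

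\section{Notation and tools}

Graphs are simple, logarithms are natural, and the norm of a matrix is its operator norm. We write $G[U]$ for the subgraph induced by $U$, $e(U)$ for its number of edges, and $N(v)$ for the neighborhood of $v$.

To query a graph $H$ we use one qubit for each vertex, so the basis states are $\ket S$ for $S\subseteq V(H)$. The oracle flips an extra answer qubit exactly when $S$ contains an edge. An oracle for $G$ is also an oracle for $G[U]$, since we can keep the qubits outside $U$ in state $\ket0$. Let $P$ be the orthogonal projection onto
\[
\operatorname{span}\{\ket S: S\text{ is independent in }H\}.
\]
With one query we can do either of the following.
\begin{itemize}
\item \emph{Apply the reflection $2P-I$}, by preparing the answer qubit in state $(\ket0-\ket1)/\sqrt2$.
\item \emph{Test $P$}, by preparing the answer qubit in state $\ket0$ and measuring only that qubit after the query. This is the projective measurement $\{P,I-P\}$. We say that the test \emph{fails} if its outcome is $I-P$.
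\end{itemize}

We quote one result. Its only purpose is to set aside the range $d>\sqrt m$, in which Theorem \ref{thm: main} claims no quantum speedup.

\begin{theorem}[\cite{AC} Theorem 3.1]\label{thm: classical}
A deterministic classical algorithm learns any $n$-vertex graph with at most $m$ edges, where $m\geq1$, from $O(m\log n)$ OR queries.
\end{theorem}

Our first lemma moves a state from one subspace into a nearby one. The procedure is that of \cite[Lemma IV.1]{BKS}, which is stated for projections of rank one and builds on work of Marriott and Watrous \cite{MW}.

\begin{lemma}\label{lem: repair}
Let $P$ and $Q$ be any orthogonal projections on a finite-dimensional space with $\|P-Q\|\leq1/2$, and start with a state $\psi$ in the range of $Q$. Test $P$, and after each failure apply $2Q-I$ and test $P$ again. Then the expected number of failures is at most $1/3$.
\end{lemma}
\begin{proof}
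Let $C=(I-P)Q=(Q-P)Q$. Since $\|C\|\leq1/2$, the eigenvalues of $A=C^*C$ lie in $[0,1/4]$. The first failure leaves the unnormalized state $(I-P)\psi=C\psi$. Each later failure applies $(I-P)(2Q-I)$, which agrees with $2CC^*-I$ on the range of $I-P$. The probability of more than $j$ failures is therefore
\[
\left\|(2CC^*-I)^jC\psi\right\|^2=\left\|C(2A-I)^j\psi\right\|^2=\left\langle\psi,A(2A-I)^{2j}\psi\right\rangle.
\]
The expectation is the sum of these probabilities over $j\geq0$. Expanding $\psi$ in an orthonormal eigenbasis of $A$ turns it into a weighted average of $\sum_{j\geq0}x(2x-1)^{2j}$ over the eigenvalues $x$. This series vanishes at $x=0$, and for $0<x\leq1/4$ it equals $\frac{1}{4(1-x)}\leq\frac13$.
\end{proof}

Our second lemma supplies the nearby subspaces. Let $R_\theta$ be the unitary that applies
\[
\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
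\]
to the qubit of every vertex of $H$.

\begin{lemma}\label{lem: rotation}
If $H$ has at most $k$ edges, then $\|R_\theta PR_\theta^{-1}-P\|\leq2\theta\sqrt k$ for all $\theta\geq0$.
\end{lemma}
\begin{proof}
We have $R_\theta=e^{\theta L}$, where $L=-L^*$ is given by
\[
L\ket S=\sum_{v\notin S}\ket{S\cup\{v\}}-\sum_{v\in S}\ket{S\setminus\{v\}}.
\]
The derivative of $R_\theta PR_\theta^{-1}$ is $R_\theta(LP-PL)R_\theta^{-1}$, so it suffices to show that $\|LP-PL\|\leq2\sqrt k$. Put $B=(I-P)LP$. Then $LP-PL=B+B^*$, and this has norm $\|B\|$ because $B$ and $B^*$ are its two off-diagonal blocks with respect to $P$.

Subsets of independent sets are independent, so $B$ is a $0/1$ matrix. It has a $1$ in row $S'$ and column $S$ exactly when $S$ is independent, $S'$ is not, and $S'=S\cup\{v\}$ for some $v$. Such a vertex $v$ is not isolated in $H$, so each column has at most $2k$ ones. It also lies on every edge inside $S'$, so each row has at most two ones. By Cauchy--Schwarz, every vector $z$ satisfies
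\[
\|Bz\|^2\leq\sum_{S'}2\sum_SB_{S',S}|z_S|^2\leq4k\|z\|^2.\qedhere
\]
\end{proof}

\begin{remark}
In the language of Aaronson et al.\ \cite{ABKRT}, $\|B\|$ is the spectral sensitivity of the function computed by the oracle. The last step is the standard bound on it by the geometric mean of the $0$- and $1$-sensitivities.
\end{remark}

\section{Finding an independent set}\label{sec: independent}

The rotation $R_{\pi/2}$ takes $\ket\emptyset$ to $\ket{V(H)}$. Algorithm \ref{alg: independent} performs it in small steps, and after each step it pushes the state back into the range of $P$. These corrections never touch the qubit of an isolated vertex.

\begin{algorithm}[ht]
\caption{IndependentSet$(H,k)$}
\label{alg: independent}
\textbf{Input}: an OR oracle for a graph $H$ and a real number $k\geq1$\\
\textbf{Output}: an independent set of $H$
\begin{algorithmic}[1]
\State $T\gets\lceil7\sqrt k\rceil$ and $R\gets R_{\pi/(2T)}$
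\State Prepare the state $\ket\emptyset$.
\For{$t=1,\ldots,T$}
    \State Apply $R$ and test $P$.
    \While{the latest test failed}
        \State Apply $R(2P-I)R^{-1}$ and test $P$.
    \EndWhile
\EndFor
\State Measure all vertex qubits and return the resulting set.
\end{algorithmic}
\textbf{Cutoff}: if the algorithm is about to make query number $4T+1$, it returns $\emptyset$ instead.
\end{algorithm}

\begin{lemma}\label{lem: independent}
For every graph $H$, Algorithm \ref{alg: independent} makes at most $32\sqrt k$ queries and returns an independent set. If $H$ has at most $k$ edges, then with probability at least $1/2$ this set contains every isolated vertex of $H$.
\end{lemma}
\begin{proof}
There are at most $4T\leq32\sqrt k$ queries. The output is either $\emptyset$ or the result of measuring a state in the range of $P$, so it is independent.

Let $Q=RPR^{-1}$, so that the while loop applies $2Q-I$. If $v$ is isolated, then whether a set is independent does not depend on whether it contains $v$. Hence $P$ is the identity on the qubit of $v$ tensored with an operator on the other qubits. The same holds for $Q$, since $R$ is a tensor product. So whatever the test outcomes are, the net effect of each pass through the for loop on this qubit is a rotation by $\pi/(2T)$. After $T$ passes it is exactly in state $\ket1$. Thus the output contains every isolated vertex unless the cutoff is used.

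Now suppose that $H$ has at most $k$ edges, and consider the algorithm without its cutoff. Lemma \ref{lem: rotation} gives $\|P-Q\|\leq\pi\sqrt k/T<1/2$. Each pass starts in the range of $P$, which $R$ maps to the range of $Q$. By Lemma \ref{lem: repair}, the pass makes at most $1+2\cdot\frac13<2$ queries in expectation. By Markov's inequality, the $T$ passes need more than $4T$ queries with probability at most $1/2$.
\end{proof}

\section{Learning the graph - Proof of Theorem \ref{thm: main}}\label{sec: learning}

If $d>\sqrt m$, then $m\log n\leq d\sqrt m\log n$ and Theorem \ref{thm: classical} applies. We therefore assume that $d\leq\sqrt m$, and set
\[
k=\frac m{d^2}\geq1,\qquad p=\frac1{4d},\qquad M=\lceil280\,d^2\log n\rceil.
\]

\subsection{Sampling independent sets}

The algorithm consists of $M$ independent rounds. In each round, form a set $U$ by including every vertex of $G$ independently with probability $p$, and run IndependentSet$(G[U],k)$. At the end, output all pairs of vertices that are contained in none of the $M$ returned sets.

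By Lemma \ref{lem: independent}, this takes at most $32M\sqrt k=O(d\sqrt m\log n)$ queries. All returned sets are independent, so every edge of $G$ is output. It remains to show that, with high probability, no other pair is.

\subsection{Ruling out the non-edges}

Fix a round and two distinct non-adjacent vertices $u$ and $v$. Let $F$ be the event that $U$ contains $u$ and $v$ and is disjoint from $N(u)\cup N(v)$. On this event both vertices are isolated in $G[U]$, and
\[
\Pr[F]\geq p^2(1-2dp)=\frac1{32d^2}.
\]
Condition on $F$. An edge that meets $N(u)\cup N(v)$ cannot lie in $U$. Any other edge also avoids $u$ and $v$, so it lies in $U$ with probability $p^2$. Hence $\E[e(U)\mid F]\leq mp^2=k/16$, and Markov's inequality gives $\Pr[e(U)\leq k\mid F]\geq15/16$. By Lemma \ref{lem: independent}, the round returns a set containing both $u$ and $v$ with probability at least
\[
\frac1{32d^2}\cdot\frac{15}{16}\cdot\frac12>\frac1{70d^2}.
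\]
The pair $\{u,v\}$ is therefore output with probability at most $e^{-M/(70d^2)}\leq n^{-4}$. There are fewer than n$^2$ non-edges, so the output is exactly $E(G)$ with probability at least $1-n^{-2}$. This proves Theorem \ref{thm: main}, and with it Theorem \ref{thm: FH}.\qed

\section{Concluding remarks}

Ferber and Hardiman \cite{FH} use two cliques joined by arbitrary edges to show that the order $d\sqrt m$ is necessary when $d=\Theta(n)$ and $m=\Theta(n^2)$. Disjoint copies of this example show that Theorem \ref{thm: main} is optimal up to the factor $\log n$ for all integers with $1\leq d\leq\sqrt m$ and $n\geq2m/d$.

To see this, let $a=\lceil d/2\rceil$ and $r=\lfloor m/d^2\rfloor$. Take $r$ disjoint pairs of $a$-vertex cliques, and make each of the $a^2$ edges across each pair optional. All resulting graphs have at most $m$ edges and maximum degree at most $d$. Call two of them \emph{related} if they differ in one edge, and let $\ell_{G,S}$ count the relatives of $G$ that the query $S$ distinguishes from $G$. We apply Ambainis' adversary bound \cite[Theorem 6]{Ambainis}: if every input has $D$ relatives, and $\ell_{G,S}\,\ell_{G',S}\leq\ell$ whenever $S$ distinguishes related inputs $G$ and $G'$, then computing a Boolean function that differs on all related pairs takes $\Omega(D/\sqrt\ell)$ quantum queries. Here the function is the parity of the number of edges, and $D=ra^2$. If $S$ distinguishes $G$ from $G+e$, then $S$ is independent in $G$, so it contains at most $r$ optional pairs and $\ell_{G,S}\leq r$. Also, $e$ is the only edge of $G+e$ inside $S$, so $\ell_{G+e,S}=1$. The lower bound is thus $\Omega(a^2\sqrt r)=\Omega(d\sqrt m)$.

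For $d\leq\sqrt m$, the one logarithm in our upper bound comes from the union bound over non-edges. Can it be removed? In particular, can a matching be learned with $O(\sqrt m)$ quantum OR queries?

\end{document}
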